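# Inductive Inference: A Proof by Calibration at Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler characterized the plausibility rankings that are obtained by adding up the support that past cases give to each eventuality. We give a short proof of their theorem, including the converse and uniqueness, for arbitrary sets of eventualities and of cases. The evidence for one eventuality over another is measured by the amount of contrary evidence that it can withstand. The resulting scales are then brought to a common unit, and we show that agreement at a single tie is enough for this. The construction needs no separating hyperplanes, minimax theorem, or induction on eventualities, and it treats finite and infinite sets alike. Separation is used once, for the converse, in dimension at most three.

## 1 Introduction

Evidence is often weighed by addition. Empirical frequencies, kernel estimates, and log-likelihoods all rank an eventuality $x$, given a memory $M$ of past cases, by a sum $\sum_{c\in M}v(x,c)$. Gilboa and Schmeidler (2003), henceforth GS, derived this form from four qualitative axioms. Much of their proof is devoted to a problem of units: every pair of eventualities has its own additive scale, and all these scales have to fit together. Two examples show how we approach this problem.

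**Example 1:** A physician considers diagnoses $x$, $y$, and $e$. She has one additive score for comparing $x$ with $e$ and another for comparing $y$ with $e$, each in arbitrary units. Given a certain database, she finds $x$ and $y$ equally plausible, while the two scores are 6 and 2. If the scores are to serve for comparing $x$ with $y$, the second had better be tripled.

**Example 2:** A fourth diagnosis, $a$, is added. The physician uses the method of Example 1 to adjust the scores of both $x$ and $y$ to that of $a$. Are they now adjusted to each other? She looks at a database in which $x$, $y$, and $a$ are all tied above $e$. There the scores of $x$ and $y$ both equal that of $a$, so the method calls for no further change.

**Calibration** Our main lemma states that the adjustment in Example 1 is sufficient as well as necessary. Two scores that agree at one such tie give the correct comparison at every database. The diversity axiom supplies the required ties, once cases may carry real weights. Example 2 then becomes a proof for any number of eventualities.

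Section 2 states the model and the theorem and outlines the argument. Section 3 discusses earlier work. The appendix contains the complete proof.

## 2 Model and Result

### 2.1 The framework

The model, the axioms, and the theorem are due to GS. Let $X$ and $\mathbb C$ be non-empty sets of *eventualities* and *cases*. A *memory* is a finite subset of $\mathbb C$. Each memory $M$ comes with a binary relation $\succsim_M$ on $X$, read "at least as likely as," with asymmetric part $\succ_M$ and symmetric part $\approx_M$.

Write $c\sim d$ if $\succsim_{M\cup\{c\}}\,=\,\succsim_{M\cup\{d\}}$ for all memories $M$ containing neither $c$ nor $d$. This is an equivalence relation (see the appendix), and its classes are called *types*. Memories are *equivalent* if they contain the same number of cases of each type.

**Richness Assumption:** Every type is infinite.

### 2.2 The axioms

Throughout, $n=\min\{3,|X|-1\}$.

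**A1 Order:** Each $\succsim_M$ is complete and transitive.

**A2 Combination:** Let $M,N$ be disjoint memories with $x\succsim_M y$ and $x\succsim_N y$. Then $x\succsim_{M\cup N}y$, and the conclusion is strict if $x\succ_M y$.

**A3 Archimedean Axiom:** Let $M,N$ be disjoint memories with $x\succ_M y$. There is an integer $l\ge1$ such that $x\succ_{M_1\cup\dots\cup M_l\cup N}y$ whenever $M_1,\dots,M_l,N$ are pairwise disjoint and each $M_i$ is equivalent to $M$.

**A4 Diversity:** For any distinct $x_0,\dots,x_n\in X$, some memory $M$ satisfies $x_0\succ_M\dots\succ_M x_n$.

Since shorter lists can be extended, A4 provides every strict ordering of at most four eventualities.

### 2.3 The main result

**Definition:** A matrix $v:X\times\mathbb C\to\mathbb R$ *respects case equivalence* if the columns $v(\cdot,c)$ and $v(\cdot,d)$ coincide exactly when $c\sim d$.

**Definition:** A matrix $v$ is *diversified* if there are no distinct $x_0,\dots,x_n\in X$ and real numbers $\lambda_1,\dots,\lambda_n$ with sum 1 such that $v(x_0,\cdot)\le\sum_{i=1}^n\lambda_i v(x_i,\cdot)$.

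**Theorem 1 (Gilboa and Schmeidler):** *Under the richness assumption, the following are equivalent.*

*(i) The relations $\succsim_M$ satisfy A1–A4.*

*(ii) Some diversified matrix $v$ that respects case equivalence satisfies, for all memories $M$ and all $x,y\in X$,*

$$x\succsim_M y\quad\text{iff}\quad\sum_{c\in M}v(x,c)\ge\sum_{c\in M}v(y,c).\tag{$*$}$$

***Furthermore**, given such a $v$, a matrix $u$ satisfies $(*)$ and respects case equivalence iff $u(x,c)=\lambda v(x,c)+\beta(c)$ for some $\lambda>0$ and some $\beta:\mathbb C\to\mathbb R$ that is constant on each type.*

GS express the last condition by saying that $\beta$ respects case equivalence. For $\beta$ this has to be read as constancy on types, since $\beta=0$ must be allowed.

### 2.4 Notes on the proof

As in GS, we replace a memory by the vector that counts its cases of each type. The construction then rests on three lemmas.

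Lemma 1 concerns a pair $x,y$. Fix a database that favors $y$. For a database that favors $x$, ask how much of the fixed one can be added before the ranking is reversed. This amount is additive, and it extends to a linear function whose sign gives the comparison of $x$ with $y$. We call this function a *gauge*.

Gauges can be evaluated at real weights, and so they extend the rankings to real databases. Lemma 2 shows that the extended rankings are transitive and that ties can be produced by mixing strict rankings.

Lemma 3 justifies Example 1. Evidence that is neutral between $x$ and $y$ can be added to any database until $y$ is tied with $e$. At that point, comparing $x$ with $y$ is the same as comparing $x$ with $e$, and for the latter comparison we already have a gauge.

### 2.5 Mathematical comments

The construction fixes two eventualities, $a$ and $e$, and a gauge for this pair. Every other row is then determined separately, by its relation to $a$ and $e$. Hence the cardinality of $X$ plays no role. Neither does the number of types, because each sum involves only finitely many of them.

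For existence and uniqueness of the representation, the proof uses diversity only on sets of at most three eventualities and on quadruples that contain both $a$ and $e$. The other quadruples serve only to show that the matrix is diversified.

## 3 Discussion of Related Work

**The original proof** We keep from GS the passage to integer and rational counts and the plan of starting with pairs. Our Lemma 1 is a version of theirs for arbitrarily many types, with a different proof. The converse follows their duality argument, carried out directly in $\mathbb R^n$. The table lists the differences, using the numbering of their February 2001 version.

| Task | GS | Here |
|---|---|---|
| Two eventualities | Convex hulls, interior points, separation, and analysis of the boundary (Lemma 1, Claims 5–7) | One supremum |
| Three eventualities | Two applications of the minimax theorem (Lemma 2, Claim 8) | Calibration at a tie |
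| All eventualities | Linear independence and transfinite induction, yielding the Jacobi identity (Lemma 3, Claim 9) | The same calibration, at a three-way tie |
| Infinitely many types | Two further patching arguments and a compactness argument (Steps 2 and 3) | No additional step |

**Weaker diversity** O'Callaghan (2021) weakens A4 at the price of a prudence axiom. Like GS, he works with pairwise representations and the Jacobi identity. Perea (2025) studies rankings indexed by probabilistic beliefs and replaces diversity by conditions of linear preference intensity on three and four choices. His use of indifference beliefs to relate the scales of different pairs is, to our knowledge, the closest antecedent of the calibration used here. We use no result from either paper.

**Measurement and voting** The supremum in Lemma 1 adapts the classical measurement of a magnitude by a cut in the rationals (Hölder (1901)). Fixing two reference objects and locating the others by indifferences is familiar from von Neumann and Morgenstern (1944). The use of a combination axiom on count vectors goes back to the characterizations of scoring rules by Smith (1973) and Young (1975).

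## Appendix: Proofs

### Preliminaries

The reduction to counts is that of GS, and it uses none of A1–A4.

The relation $\sim$ is clearly reflexive and symmetric. For transitivity, let $b\sim c\sim d$ be distinct and let $b,d\notin M$. If $c\notin M$, pass from $M\cup\{b\}$ to $M\cup\{d\}$ by replacing $b$ with $c$ and then $c$ with $d$. If $c\in M$, first replace $c$ with $d$ and then $b$ with $c$. No replacement changes the ranking, so $b\sim d$.

Let $\mathbb T$ be the set of types. A *database* is a function $I:\mathbb T\to\mathbb R_+$ with finite support. It is *integer* or *rational* if all its values are. For $f\in\mathbb R^{\mathbb T}$, write $f\cdot I=\sum_t f(t)I(t)$. We shall twice use the following fact.

**Rounding:** If finitely many strict inequalities $f_i\cdot I>0$ hold at some database, they hold at an integer database. Indeed, move the non-zero coordinates to nearby positive rationals and clear denominators.

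The *count* of a memory $M$ is the integer database $t\mapsto|M\cap t|$. By richness, the members of any finite list of integer databases are the counts of pairwise disjoint memories. Memories $M,M'$ with the same count induce the same ranking, since the cases of $M\setminus M'$ can be replaced, one at a time, by equivalent cases of $M'\setminus M$. Thus $\succsim_I$ is well defined for integer $I$.

A matrix whose columns depend only on type is a family of rows $v^x\in\mathbb R^{\mathbb T}$. For such a matrix, $(*)$ reads

$$x\succsim_I y\quad\text{iff}\quad v^x\cdot I\ge v^y\cdot I\qquad\text{for all integer }I\text{ and all }x,y.\tag{$**$}$$

If $(**)$ holds, the matrix respects case equivalence, because $(*)$ makes cases with equal columns equivalent. We may therefore work with $(**)$ throughout.

If $X=\{x\}$, both A1 and $(*)$ say that $x\succsim_M x$ for every $M$. There is then only one type, and the theorem is trivial. Assume from now on that $|X|\ge2$.

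### Proof of Theorem 1

#### Part 1: (i) implies (ii)

For integer databases, A2 and A3 give:

**(C)** If $x\succsim_I y$ and $x\succsim_J y$, then $x\succsim_{I+J}y$, strictly if either premise is strict.

**(A)** If $x\succ_I y$, then for every $J$ there is an integer $l\ge1$ with $x\succ_{lI+J}y$.

By (C) and completeness, $\succsim_{kI}\,=\,\succsim_I$ for all integers $k\ge1$. For rational $I$ we may thus define $\succsim_I\,=\,\succsim_{kI}$, where $k$ is any common denominator. Rankings are then invariant under multiplication by positive rationals, and A1, (C), and (A) hold for rational databases.

For distinct $x,y$, call $f\in\mathbb R^{\mathbb T}$ a *gauge for $(x,y)$* if $f\cdot I$ is positive, zero, or negative according as $x\succ_I y$, $x\approx_I y$, or $y\succ_I x$. This is required for all integer $I$, or equivalently for all rational $I$. In that case $-f$ is a gauge for $(y,x)$. Condition $(**)$ says that $v^x-v^y$ is a gauge for $(x,y)$ whenever $x\ne y$.

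**Lemma 1** *Every pair $(x,y)$ of distinct eventualities has a gauge, unique up to a positive factor.*

**Proof:** All databases in this proof are rational. By A4, choose $P,N$ with $x\succ_P y$ and $y\succ_N x$. Let $B=\{I\mid x\succsim_I y\}$. By (C), both $B$ and its complement are closed under addition. For $I\in B$, put

$$s(I)=\sup\{r\in\mathbb Q_+\mid I+rN\in B\}.$$

The set on the right contains 0, is an initial segment of $\mathbb Q_+$ by (C), and is bounded by (A).

Let $I,J\in B$. If $I+qN$ and $J+rN$ lie in $B$, so does their sum. Hence $s(I+J)\ge s(I)+s(J)$. If $q>s(I)$ and $r>s(J)$, both lie outside $B$, and so does their sum. Hence $s(I+J)\le s(I)+s(J)$. Thus $s$ is additive on $B$.

For arbitrary $I$, (A) provides a multiple $K$ of $P$ with $K,I+K\in B$. Using any $K$ with $K,I+K\in B$, define

$$F(I)=s(I+K)-s(K).$$

Another choice $K'$ gives the same value, since $s(I+K)+s(K')=s(I+K')+s(K)$. The function $F$ agrees with $s$ on $B$. It is additive, because if $K$ serves for $I$ and $L$ for $J$, then $K+L$ serves for $I+J$. Additivity gives $F(qI)=qF(I)$ for $q\in\mathbb Q_+$. Therefore $F(I)=f\cdot I$, where $f(t)$ is the value of $F$ at a single case of type $t$.

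We check the signs.

- If $x\succsim_I y$, then $F(I)=s(I)\ge0$.
- If $x\succ_I y$, then $lI+N\in B$ for some $l\ge1$, so $F(I)\ge1/l>0$.
- If $y\succsim_I x$, then by (C), $K+rN\notin B$ implies $I+K+rN\notin B$. Hence $s(I+K)\le s(K)$, that is, $F(I)\le0$.
- If $y\succ_I x$, then $y\succ_{lI+P}x$ for some $l\ge1$. By the previous two items, $lF(I)\le-F(P)<0$.

So $f$ is a gauge. Let $g$ be any gauge, scaled so that $g\cdot N=-1$. For $I\in B$, we have $I+rN\in B$ iff $r\le g\cdot I$, so $s(I)=g\cdot I$. It follows that $F(I)=g\cdot I$ for all $I$, and $g=f$. □

We now extend the rankings to all databases. Set $x\succsim_I x$, and for $x\ne y$ set $x\succsim_I y$ iff $f\cdot I\ge0$, where $f$ is any gauge for $(x,y)$. By Lemma 1 this is unambiguous and agrees with the earlier definition for rational $I$. Each $\succsim_I$ is complete, and every gauge has its defining sign property at every database.

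**Lemma 2** *(a) Each $\succsim_I$ is transitive.*

*(b) Let $w,x_1,\dots,x_k$ be distinct, with $k\le3$. Prescribe for each $x_i$ whether it is to be strictly above $w$, tied with $w$, or strictly below $w$. Then some database meets the prescription.*

**Proof:** (a) Otherwise there are distinct $x,y,z$ with $x\succsim_I y\succsim_I z\succ_I x$. By A4, choose $J$ with $x\succ_J y\succ_J z$. For small $\varepsilon>0$, the database $I+\varepsilon J$ has the strict cycle $x\succ y\succ z\succ x$. By rounding, so does an integer database, contrary to A1.

(b) Use induction on the number of prescribed ties. If there are none, apply A4. If $x_i$ is to be tied with $w$, replace this requirement once by "above" and once by "below," and take databases $I$ and $J$ that meet the two modified prescriptions. A gauge for $(x_i,w)$ vanishes somewhere on the segment from $I$ to $J$. For $j\neq i$, a gauge for $(x_j,w)$ has the prescribed sign at both ends, and hence on the whole segment. □

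**Lemma 3 (Calibration)** *Let $x,y,e$ be distinct, and let $f$ and $g$ be gauges for $(x,e)$ and $(y,e)$. Suppose that $f\cdot P=g\cdot P$ at some database $P$ with $x\approx_P y\succ_P e$. Then $f-g$ is a gauge for $(x,y)$.*

**Proof:** Let $h$ be a gauge for $(x,y)$. If $g\cdot J=0$, then $y\approx_J e$, so by Lemma 2(a), $x$ compares with $y$ as it does with $e$. That is,

$$g\cdot J=0\quad\Longrightarrow\quad\operatorname{sgn}(h\cdot J)=\operatorname{sgn}(f\cdot J)=\operatorname{sgn}\big((f-g)\cdot J\big).\tag{1}$$

By Lemma 2(b), choose $N$ with $e\succ_N y\approx_N x$. Then $h$ vanishes at $P$ and at $N$, while $g\cdot P>0>g\cdot N$. Take $r>0$ with $g\cdot(N+rP)=0$. By (1), $f-g$ vanishes at $N+rP$. It vanishes at $P$ by assumption, and therefore also at $N$.

Given any database $I$, add a non-negative multiple of $P$ or of $N$ to obtain a database $J$ with $g\cdot J=0$. This changes the value of neither $h$ nor $f-g$. By (1), $h\cdot I$ and $(f-g)\cdot I$ have the same sign. □

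**Construction of the matrix.** Fix distinct $a,e\in X$. Let $v^e=0$, and let $v^a$ be a gauge for $(a,e)$. For $x\notin\{a,e\}$, Lemma 2(b) gives a database $P$ with $x\approx_P a\succ_P e$. Gauges for $(x,e)$ and $(a,e)$ are both positive at $P$, so there is a gauge $v^x$ for $(x,e)$ with $v^x\cdot P=v^a\cdot P$. By Lemma 3, $v^x-v^a$ is a gauge for $(x,a)$. This settles all pairs that contain $a$ or $e$.

For distinct $x,y\notin\{a,e\}$, Lemma 2(b) gives a database $Q$ at which $x$ and $y$ are tied with $a$, and $e$ is strictly below $a$. Then

$$v^x\cdot Q=v^a\cdot Q=v^y\cdot Q\qquad\text{and}\qquad x\approx_Q y\succ_Q e.$$

By Lemma 3 again, $v^x-v^y$ is a gauge for $(x,y)$. This proves $(**)$.

**The matrix is diversified.** Let $x_0,\dots,x_n$ be distinct and let $\sum_{i=1}^n\lambda_i=1$. By A4, some integer $I$ ranks $x_i$ strictly below $x_0$ when $\lambda_i>0$, and strictly above $x_0$ otherwise. Since some $\lambda_i$ is positive,

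$$\Big(v^{x_0}-\sum_{i=1}^n\lambda_i v^{x_i}\Big)\cdot I=\sum_{i=1}^n\lambda_i\,(v^{x_0}-v^{x_i})\cdot I>0.$$

Hence $v^{x_0}\le\sum_i\lambda_i v^{x_i}$ is impossible. □

#### Part 2: (ii) implies (i)

A1 and A2 are immediate from $(*)$. So is A3, because equivalent memories give equal sums.

Suppose that A4 fails for the list $x_0,\dots,x_n$, and put $d_i=v^{x_{i-1}}-v^{x_i}$. By rounding, the convex set

$$D=\{(d_1\cdot I,\dots,d_n\cdot I)\mid I\text{ is a database}\}$$

is disjoint from the open positive orthant $O$ of $\mathbb R^n$. For any two disjoint non-empty convex sets $D,O\subset\mathbb R^n$, there is $\alpha\ne0$ with $\alpha\cdot p\le\alpha\cdot q$ for all $p\in D$ and $q\in O$ (Rockafellar (1970), Theorem 11.3). Taking $p=0$ gives $\alpha\ge0$. Letting $q\to0$ gives $\alpha\cdot p\le0$ on $D$. Applied to the databases that consist of a single case, this yields

$$\sum_{i=1}^n\alpha_i\,(v^{x_{i-1}}-v^{x_i})\le0.$$

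Let $j$ be the first index with $\alpha_j>0$. On the left, the row $v^{x_{j-1}}$ has coefficient $\alpha_j$, and the coefficients of all the rows sum to zero. Dividing by $\alpha_j$ shows that $v^{x_{j-1}}$ is dominated by an affine combination of the other $n$ rows. This contradicts the assumption that $v$ is diversified. □

#### Part 3: Uniqueness

Let $v$ be as in (ii). By Part 2 the axioms hold, so Lemmas 1 and 2 are available. Let $u$ also satisfy $(**)$, and fix distinct $a,e\in X$. For each $x\ne e$, both $u^x-u^e$ and $v^x-v^e$ are gauges for $(x,e)$. By Lemma 1,

$$u^x-u^e=\lambda_x(v^x-v^e)\qquad\text{for some }\lambda_x>0.$$

For $x\notin\{a,e\}$, take a database $P$ with $x\approx_P a\succ_P e$. The gauges $u^x-u^a$ and $v^x-v^a$ vanish at $P$, so

$$0=(u^x-u^a)\cdot P=(\lambda_x-\lambda_a)\,(v^a-v^e)\cdot P.$$

Since $(v^a-v^e)\cdot P>0$, we get $\lambda_x=\lambda_a$. Thus $u^x=\lambda v^x+\beta$ for all $x$, with $\lambda=\lambda_a$ and $\beta=u^e-\lambda v^e\in\mathbb R^{\mathbb T}$.

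Conversely, every matrix of this form satisfies $(**)$. It therefore satisfies $(*)$ and respects case equivalence. □□
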